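# Convex Extension of a Non-Convex Denoising Functional from Images with Separated Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex non-convex (CNC) denoising functional of Lanza, Morigi and Sgallari, which combines a quadratic fidelity term of weight $\mu$ with a penalty of concavity $a$ on the gradient magnitudes. On a periodic grid of even side it is convex exactly when $a\le\mu/8$; the published condition $a<\mu/3$ is not sufficient. We pass this barrier on the class of images whose constant runs, in rows and columns, have at least $K$ pixels. There the functional coincides with an explicit convex functional whenever $a\le K\mu/8$. If $2K$ divides the side of the grid, this bound is sharp for every admissible penalty and among all convex extensions. For locally two-valued images with curved edges, subject to density and length bounds at scale $\ell$, a convex extension exists for $a$ up to a constant multiple of $\ell\mu$. Finally, consider a sufficiently contrasted mosaic of rectangles in Gaussian noise. With the minimax-concave penalty and suitable parameters, our explicit functional returns the exact region averages with high probability, whereas the original functional does so with probability zero.

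**Key words.** image denoising; convex non-convex strategy; convex extension; perspective relaxation; exact recovery.

## 1. Introduction

Removing noise without weakening edges is a central difficulty of image restoration. We observe $b=\bar u+\eta$, where $\bar u$ is a piecewise constant image and $\eta$ is white Gaussian noise. Images are functions on the periodic lattice $\Omega=(\mathbb Z/N\mathbb Z)^2$, which has $n=N^2$ pixels. We set $D_ju(x)=u(x+e_j)-u(x)$ and $Du=(D_1u,D_2u)$, and call $(x,j)$ a *jump* of $u$ if $D_ju(x)\neq0$. The Euclidean norm is written $|\cdot|$ at one pixel and $\|\cdot\|$ over the lattice.

Lanza, Morigi and Sgallari [10] estimate $\bar u$ by minimizing

$$
\mathcal J(u)=\Phi(u)+\frac\mu2\|u-b\|^2,\qquad \Phi(u)=\sum_{x\in\Omega}\phi(|Du(x)|),\tag{1.1}
$$

where $\mu>0$, the penalty $\phi$ is concave, and $a=-\inf\phi''$. The choice $\phi(t)=t$ gives total variation (TV) [15], which shrinks jumps. For the usual concave penalties the shrinkage fades at heights of order $1/a$, so one wants $a$ large. The CNC strategy, due to Blake and Zisserman [3] and Nikolova [12], takes $a$ as large as the convexity of $\mathcal J$ permits.

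In one dimension the limit is $\mu/4$ [18]. For images, Theorem 3.4 of [10] asserts strict convexity when $a<\mu/3$. That statement is incorrect (see Example 1). Once repaired, its proof gives the constant $1/9$, which appears in [4]. The best known condition is the spectral one, $aD^TD\preceq\mu I$, which reads $a\le\mu/8$ for even $N$; compare [6], [13]. For the minimax-concave penalty it is also known to be necessary [1, Proposition 1]. Non-separable regularizers built from Moreau envelopes [1], [16], [17] give further convex models, by replacing $\Phi$ with a different prior.

The obstruction at $\mu/8$ is the one-pixel checkerboard, which is far from the images for which (1.1) was designed. For an integer $1\le K\le N/2$, let

$$
\mathcal S_K=\{u:\ \text{for all } x,j,\ \text{at most one of } (x+me_j,j),\ 0\le m<K,\ \text{is a jump of } u\}.
$$

Equivalently, every maximal constant run in a row or column has at least $K$ pixels. The positions and heights of the jumps are otherwise free, and $\mathcal S_1=\mathbb R^n$. We ask when $\mathcal J$ has a *convex extension from* $\mathcal S_K$, that is, when some convex function $\mathbb R^n\to(-\infty,+\infty]$ equals $\mathcal J$ on $\mathcal S_K$. This is the usual meaning of convexity on a non-convex domain [14].

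Our main result, Theorem 3.3, constructs such an extension $\mathcal J_K$ whenever

$$
a\le K\mu/8,\tag{1.2}
$$

and shows that (1.2) is necessary when $2K$ divides $N$. The admissible concavity thus grows by the factor $K$ while the energy of every image in $\mathcal S_K$ is unchanged. To our knowledge this is new for every $K\ge2$. Outside $\mathcal S_K$ the two functionals differ in general, as they must.

The construction combines several earlier ideas. Convexifying an objective without changing it on the feasible set goes back to Hammer and Rubin [9]. Filtered, non-diagonal concave terms are used in [17]. Our convex term is a dual form of the perspective relaxation [2], [8], whose link with concave penalties is explained in [5]. Its window constraints are those of dispersive sparsity [7].

Section 2 fixes the penalties. Section 3 gives the convexity conditions, including one for curved edges. Section 4 treats minimization and exact recovery, Section 5 contains examples, and Section 6 concludes. The longer proofs are collected in the appendix.

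## 2. Non-convex penalty functions

Throughout, $\phi:[0,\infty)\to[0,\infty)$ satisfies:

- **P1)** $\phi$ is continuously differentiable, $\phi(0)=0$ and $\phi'(0)=1$;
- **P2)** $\phi$ is non-decreasing and concave;
- **P3)** $\phi'$ is Lipschitz continuous, with smallest constant $a>0$.

Every penalty satisfying assumptions A1)–A4) of [10] is admissible. So is the minimax-concave penalty $\phi_{\rm mc}$ of [19], defined by $\phi_{\rm mc}'(t)=(1-at)_+$.

By P2) and P3), $\phi(t)+ct^2/2$ is convex if and only if $c\ge a$. For $s,t\ge0$ we put

$$
\theta(t)=\phi(t)+\frac a2t^2,\qquad \theta^*(s)=\sup_{t\ge0}\,\{st-\theta(t)\}.
$$

Both functions are convex, non-decreasing and zero at the origin, and $\theta(t)\ge t$. In particular $\theta(|\cdot|)$ is convex on $\mathbb R^2$, with conjugate $\theta^*(|\cdot|)$. For $\phi_{\rm mc}$,

$$
\theta(t)=\begin{cases}t,&t\le1/a,\\[2pt] \dfrac{1+a^2t^2}{2a},&t\ge1/a,\end{cases}
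\qquad \theta^*(s)=\frac{(s^2-1)_+}{2a}.\tag{2.1}
$$

**Proposition 2.1.** *For $s\ge0$ and $0\le c\le1$,*

$$
\frac{(s-1)_+^2}{2a}\le\theta^*(s)\le\frac{s^2}{2a},\qquad \theta^*(cs)\le c^2\theta^*(s).
$$

*Proof.* The first two bounds follow by conjugating $at^2/2\le\theta(t)\le t+at^2/2$. Concavity gives $\phi(ct)\ge c\phi(t)$, so $\theta(ct)\ge c^2\theta(t)$. Hence, for $c>0$, we have $\theta^*(cs)=\sup_t\{c^2st-\theta(ct)\}\le c^2\theta^*(s)$. The case $c=0$ is trivial. $\square$

We use unit grid spacing. Spacing $\Delta$ reduces to this case on replacing $\phi(t)$ by $\Delta\phi(t/\Delta)$ and $\mu$ by $\Delta\mu$. Condition (1.2) then becomes $a\le K\mu\Delta^2/8$.

## 3. Convexity conditions

We start from the decomposition

$$
\Phi(u)=\sum_x\theta(|Du(x)|)-\frac a2\|Du\|^2
$$

and modify each of its two terms outside $\mathcal S_K$. Define the window sums $B_jf(x)=\sum_{m=0}^{K-1}f(x+me_j)$ and the operators $Q_j=B_j^TB_j/K$, so that

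$$
Q_jf(x)=\sum_{|m|<K}\Big(1-\frac{|m|}K\Big)f(x+me_j).\tag{3.1}
$$

For a vector field $z=(z_1,z_2)$ we write $Qz=(Q_1z_1,Q_2z_2)$.

**Proposition 3.1.** *Every image satisfies $0\le\langle Du,QDu\rangle\le\frac8K\|u\|^2$. If $u\in\mathcal S_K$, then $\langle Du,QDu\rangle=\|Du\|^2$.*

*Proof.* Window sums of differences telescope, so

$$
\langle Du,QDu\rangle=\frac1K\sum_{j=1}^2\sum_x\big(u(x+Ke_j)-u(x)\big)^2\le\frac8K\|u\|^2 .
$$

If $u\in\mathcal S_K$ and $(x,j)$ is a jump, then only $m=0$ contributes to (3.1) with $f=D_ju$. Thus $Q_jD_ju(x)=D_ju(x)$ at every jump, which gives the identity. $\square$

For the convex term, let $\mathcal C$ be the set of pairs of fields $p=(p_1,p_2)$ and $\lambda=(\lambda_1,\lambda_2)\ge0$ such that, with $\Lambda_j=B_j^T\lambda_j$,

$$
\theta^*(|p_j(x)|)\le\Lambda_j(x)\quad(j=1,2),\qquad \theta^*(|p(x)|)\le\Lambda_1(x)+\Lambda_2(x)\tag{3.2}
$$

at every pixel. This set is closed and convex. With $\|\lambda\|_1=\sum_{j,x}\lambda_j(x)$, define

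$$
\Theta(z)=\sup_{(p,\lambda)\in\mathcal C}\big\{\langle p,z\rangle-\|\lambda\|_1\big\}.\tag{3.3}
$$

**Proposition 3.2.** *The function $\Theta$ is convex, and*

$$
\sum_x\theta(|z(x)|)\le\Theta(z)\le\sum_x|z(x)|+\frac{Ka}2\|z\|^2.\tag{3.4}
$$

*The left inequality is an equality when $z=Du$ with $u\in\mathcal S_K$.*

See the appendix for the proof. Our regularizer and functional are

$$
\Phi_K(u)=\Theta(Du)-\frac a2\langle Du,QDu\rangle,\qquad \mathcal J_K(u)=\Phi_K(u)+\frac\mu2\|u-b\|^2.\tag{3.5}
$$

The gain in convexity comes from $Q$. The role of $\Theta$ is to keep the regularizer non-negative and to prevent spurious jumps next to true ones.

**Theorem 3.3.** *Let $\phi$ satisfy P1)–P3), and let $\mu>0$, $b\in\mathbb R^n$ and $1\le K\le N/2$.*

*(a) $\mathcal J_K=\mathcal J$ on $\mathcal S_K$. If $a\le K\mu/8$, then $\mathcal J_K$ is convex on $\mathbb R^n$. If $a<K\mu/8$, it is strongly convex with modulus $\kappa=\mu-8a/K$.*

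*(b) If $2K$ divides $N$ and $a>K\mu/8$, then $\mathcal J$ has no convex extension from $\mathcal S_K$.*

*Proof.* (a) Propositions 3.1 and 3.2 give the equality on $\mathcal S_K$. Up to an affine function,

$$
\mathcal J_K(u)-\frac\kappa2\|u\|^2=\Theta(Du)+\frac a2\Big(\frac8K\|u\|^2-\langle Du,QDu\rangle\Big).
$$

Both terms on the right are convex by the same propositions.

(b) Consider diagonal stripes. Let $w(x)=1/2$ if $x_1+x_2$ is congruent modulo $2K$ to one of $0,\dots,K-1$, and let $w(x)=-1/2$ otherwise. Every multiple of $w$ lies in $\mathcal S_K$. We have $Dw(x)=\pm(1,1)$ at the $n/K$ pixels with $x_1+x_2\equiv-1\pmod K$, and $Dw(x)=0$ elsewhere. For $s\ge0$, therefore,

$$
\mathcal J\Big(\frac{s}{\sqrt2}\,w\Big)=\frac nK\Big(\phi(s)+\frac{K\mu}8\,\frac{s^2}2\Big)+\text{an affine function of }s.\tag{3.6}
$$

A convex extension would make (3.6) convex in $s$, which forces $K\mu/8\ge a$. $\square$

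The next statement shows that $\Phi_K$ vanishes only on constant images and agrees with TV to first order around them. It also relates the minimizers of $\mathcal J_K$ and $\mathcal J$.

**Proposition 3.4.** *Every image satisfies*

$$
\Phi_K(u)\ge\frac1{2K}\sum_{j,x}\phi\big((B_j|D_ju|)(x)\big),\qquad \Big|\Phi_K(u)-\sum_x|Du(x)|\Big|\le\frac{Ka}2\|Du\|^2.\tag{3.7}
$$

*If $a<K\mu/8$, then $\mathcal J_K$ has a unique minimizer $u^*$, and*

$$
\mathcal J(v)\ge\mathcal J_K(u^*)+\frac\kappa2\|v-u^*\|^2\qquad\text{for all }v\in\mathcal S_K.\tag{3.8}
$$

*In particular, if $u^*\in\mathcal S_K$, then $u^*$ is the unique global minimizer of $\mathcal J$ over $\mathcal S_K$.*

See the appendix for the proof.

A curved edge may produce short runs where it is tangent to an axis, so we also consider a second class. Let $\ell$ be odd with $3\le\ell\le N$, and let $W_x$ be the $\ell\times\ell$ square centered at $x$. For $0<\gamma\le1/2$ and $\rho>0$, let $\mathcal T(\ell,\gamma,\rho)$ consist of the images $u$ such that:

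- **T1)** for each jump $(x,j)$, the image $u$ takes exactly two values on $W_x$, each on at least $\gamma\ell^2$ pixels;
- **T2)** for each pixel $y$, at most $\rho\ell$ jumps $(x,j)$ have $x\in W_y$.

**Theorem 3.5.** *Let $\phi$ satisfy P1)–P3), and let $\mu>0$ and $b\in\mathbb R^n$.*

*(a) $\mathcal J$ has a convex extension from $\mathcal T(\ell,\gamma,\rho)$ if*

$$
a\le\frac{\gamma(1-\gamma)}{2\rho}\,\ell\mu .
$$

*The extension can be taken strongly convex if the inequality is strict.*

*(b) If $\gamma\le1/3$, $\rho\ge1$, $2\ell$ divides $N$ and $a>\ell\mu/4$, then no convex extension from $\mathcal T(\ell,\gamma,\rho)$ exists.*

See the appendix for the proof. Under the side conditions of (b), with $\gamma$ and $\rho$ fixed, the threshold is therefore of order $\ell\mu$. Part (a) is an existence result, and we give no efficient way to evaluate that extension.

## 4. Minimizing the extended functional

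Assume $a<K\mu/8$. The matrix $H=\mu I-aD^TQD$ is positive definite by Proposition 3.1, and the discrete Fourier transform diagonalizes it. Minimizing $\mathcal J_K$ is a saddle-point problem, since $\mathcal J_K(u)=\sup_{\mathcal C}\mathcal L(u;p,\lambda)$ with

$$
\mathcal L(u;p,\lambda)=\langle p,Du\rangle-\|\lambda\|_1+\tfrac12\langle u,Hu\rangle-\mu\langle b,u\rangle+\tfrac\mu2\|b\|^2 .
$$

**Proposition 4.1.** *Let $a<K\mu/8$.*

*(a) If $(p,\lambda)\in\mathcal C$ attains the supremum (3.3) at $z=Du$, and $Hu=\mu b-D^Tp$, then $u=u^*$.*

*(b) The convex program*

$$
\min_{(p,\lambda)\in\mathcal C}\ \tfrac12\big\langle\mu b-D^Tp,\,H^{-1}(\mu b-D^Tp)\big\rangle+\|\lambda\|_1\tag{4.1}
$$

*has a solution, and every solution gives $u^*=H^{-1}(\mu b-D^Tp)$.*

*Proof.* (a) The convex function $\mathcal L(\cdot\,;p,\lambda)$ lies below $\mathcal J_K$, equals it at $u$, and has zero gradient at $u$.

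(b) On a sublevel set of (4.1), $\lambda$ is bounded. Then $p$ is bounded too, by (3.2) and Proposition 2.1, so a solution $(p,\lambda)$ exists. Put $u=H^{-1}(\mu b-D^Tp)$. The gradient of the objective with respect to $p$ is $-Du$. First-order optimality over the convex set $\mathcal C$ therefore says that $(p,\lambda)$ attains (3.3) at $Du$, and (a) applies. $\square$

For $\phi_{\rm mc}$, formula (2.1) turns (3.2) into

$$
p_j(x)^2\le1+2a\Lambda_j(x),\qquad |p(x)|^2\le1+2a\big(\Lambda_1(x)+\Lambda_2(x)\big).\tag{4.2}
$$

In this case (4.1) is a convex quadratically constrained quadratic program in $4n$ variables.

We now give a setting in which $u^*$ does belong to $\mathcal S_K$, and equals the least-squares estimate of an oracle that knows the edges. Recovery of change points by one-dimensional CNC models was studied in [11].

**Theorem 4.2.** *Let $K\ge2$ and $2K\le L<N$. Let $\Omega$ be partitioned into rectangles with side lengths in $[2K,L]$, and let $\bar u$ be constant on each rectangle. Let $b=\bar u+\eta$, with independent $\eta(x)\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Denote by $\hat u$ the image obtained by averaging $b$ over each rectangle.*

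*(a) Take $\phi=\phi_{\rm mc}$, $\mu=\big(4\sigma\sqrt{L\log n}\big)^{-1}$ and $a=K\mu/16$. Suppose that the values of $\bar u$ on adjacent rectangles differ by at least*

$$
200\,\sigma\sqrt{(L/K)\log n}.
$$

*Then, with probability at least $1-6/n$, the image $\hat u$ is the unique minimizer of $\mathcal J_K$ over $\mathbb R^n$, and also of $\mathcal J$ over $\mathcal S_K$.*

*(b) For every fixed $\mu>0$ and every fixed $\phi$ satisfying P1)–P3), the probability that $\hat u$ is a local minimizer of $\mathcal J$ over $\mathbb R^n$ is zero.*

See the appendix for the proof. The constant $200$ has not been optimized.

## 5. Examples

**Example 1.** Take $N$ even, $\phi(t)=1-e^{-t}$ and $\mu=4$, so that $a=1<\mu/3$. By (3.6) with $K=1$, the second derivative of $\mathcal J$ along the checkerboard is $n(\frac12-e^{-s})$. This is negative for $0<s<\log2$, contradicting [10, Theorem 3.4].

The error lies in the proof of [10, Proposition 3.2]. The second column of the matrix $T$ used there has squared norm $1/3$. Hence the quadratic term in equation (6.2) of that paper should contain $y_2^2/3$ in place of $y_2^2$. With this change the argument yields $a<\mu/9$.

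**Example 2.** If each level set of $u$ is a union of $K\times K$ squares, possibly overlapping, then $u\in\mathcal S_K$. This covers checkerboards and QR codes with cells of side at least $K$. On $\mathcal S_3$, Theorem 3.3 gives a strongly convex extension throughout the range $a<\mu/3$ claimed in [10]. On $\mathcal S_{14}$ it covers $a=5\mu/3$, which is the non-convex setting $\tau_c=5$ tested there.

**Example 3.** Let $\ell\ge25$ be odd. Take an $N$-periodic family of compact convex sets in the plane, at mutual distances greater than $2\ell$, each a union of closed discs of radius $8\ell$. Let $u$ be constant on the pixels of each set and on the remaining pixels. We show that $u\in\mathcal T(\ell,1/3,4)$, so that Theorem 3.5 applies for $a\le\ell\mu/36$.

A window together with its forward neighbors meets at most one of the sets. By convexity, each of its rows and columns has at most two jumps in its own direction. This gives T2).

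For a jump $(x,j)$, choose a boundary point on the segment $[x,x+e_j]$, with outer unit normal $\nu$, and put $t=1+\ell/16$. The supporting line at that point shows that pixels $y\in W_x$ with $(y-x)\cdot\nu>t$ lie outside the set. The inner tangent disc shows that those with $(y-x)\cdot\nu<-t$ lie inside. The two groups have equal size by symmetry, and at most $\ell(2\sqrt2\,t+1)\le\ell^2/3$ pixels remain. This gives T1).

## 6. Conclusions

The limit $a\le\mu/8$ of the CNC model is imposed by oscillations at the scale of one pixel. For convex extension from images with runs of length at least $K$, the limit is $K\mu/8$. It is attained by an explicit functional and is sharp when $2K$ divides $N$. Linear growth with the feature size persists for locally two-valued images with curved edges. We leave open a computable extension for that second class, as well as a numerical study of (4.1).

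## Appendix

### Proof of Proposition 3.2

As a supremum of affine functions, $\Theta$ is convex.

*Lower bound.* Where $z(x)\ne0$, put

$$
p(x)=\theta'(|z(x)|)\frac{z(x)}{|z(x)|},\qquad \lambda_j(x)=\frac{z_j(x)^2}{|z(x)|^2}\,\theta^*(|p(x)|),
$$

and put $p(x)=\lambda(x)=0$ elsewhere. Proposition 2.1 gives $\theta^*(|p_j|)\le\lambda_j\le\Lambda_j$. Also $\theta^*(|p|)=\lambda_1+\lambda_2\le\Lambda_1+\Lambda_2$, so $(p,\lambda)\in\mathcal C$. By Fenchel's equality, its value in (3.3) is $\sum_x\theta(|z(x)|)$.

*Upper bound.* Let $(p,\lambda)\in\mathcal C$. At each pixel, Young's inequality and Proposition 2.1 give

$$
p\cdot z\le|z|+(|p|-1)_+|z|\le|z|+\frac{Ka}2|z|^2+\frac{\Lambda_1+\Lambda_2}K .
$$

Sum over the pixels and use $\sum_x\Lambda_j(x)=K\sum_x\lambda_j(x)$.

*Equality.* Let $z=Du$ with $u\in\mathcal S_K$, and let $\chi_j$ be the indicator of $\{z_j\ne0\}$. Then $B_j\chi_j\le1$. For $(p,\lambda)\in\mathcal C$, Fenchel's inequality gives at each pixel

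$$
p\cdot z\le\theta(|z|)+\chi_1\Lambda_1+\chi_2\Lambda_2 .
$$

Here we use the constraint on $p_j$ if only $z_j$ is non-zero, and the constraint on $p$ if both components are. Since $\langle\chi_j,\Lambda_j\rangle=\langle B_j\chi_j,\lambda_j\rangle\le\sum_x\lambda_j(x)$, summation yields $\Theta(z)\le\sum_x\theta(|z(x)|)$. $\square$

### Proof of Proposition 3.4

Let $z=Du$. The function $\psi(t)=\frac12\phi(t)+\frac a2t^2$ is convex and increasing. Define $\psi^*$ in the same way as $\theta^*$. Since $\phi$ is non-decreasing, $\theta(|\zeta|)\ge\psi(|\zeta_1|)+\psi(|\zeta_2|)$ for all $\zeta\in\mathbb R^2$. Conjugating gives

$$
\theta^*(|q|)\le\psi^*(|q_1|)+\psi^*(|q_2|)\quad\text{for all }q\in\mathbb R^2,\tag{A.1}
$$

and in particular $\theta^*\le\psi^*$. Set

$$
V_j=B_j|z_j|,\qquad \pi_j=\psi'(V_j),\qquad \lambda_j=\frac{\psi^*(\pi_j)}K,\qquad p_j=\operatorname{sign}(z_j)\,\frac{B_j^T\pi_j}K .
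$$

Monotonicity of $\psi^*$ and Jensen's inequality give $\psi^*(|p_j|)\le\Lambda_j$. Thus $(p,\lambda)\in\mathcal C$ by (A.1), and

$$
\Theta(z)\ge\frac1K\sum_{j,x}\big(\pi_jV_j-\psi^*(\pi_j)\big)=\frac1K\sum_{j,x}\psi(V_j).
$$

On the other hand, $\langle z,Qz\rangle=\frac1K\sum_j\|B_jz_j\|^2\le\frac1K\sum_j\|V_j\|^2$. This proves the first bound in (3.7). The second follows from (3.4), $\theta(t)\ge t$ and $0\le\langle z,Qz\rangle\le K\|z\|^2$.

If $a<K\mu/8$, then $\mathcal J_K$ is finite and $\kappa$-strongly convex. It therefore has a unique minimizer $u^*$, and $\mathcal J_K(v)\ge\mathcal J_K(u^*)+\frac\kappa2\|v-u^*\|^2$ for all $v$. Since $\mathcal J_K=\mathcal J$ on $\mathcal S_K$, the remaining claims follow. $\square$

### Proof of Theorem 3.5

(a) Write $\mathcal T=\mathcal T(\ell,\gamma,\rho)$, $\beta=\gamma(1-\gamma)$ and $\kappa'=\mu-2a\rho/(\beta\ell)\ge0$. We show that for each $u\in\mathcal T$ there is a vector $\xi_u$ such that

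$$
\mathcal J(v)\ge\mathcal J(u)+\langle\xi_u,v-u\rangle+\frac{\kappa'}2\|v-u\|^2\qquad\text{for all }v\in\mathcal T.\tag{A.2}
$$

The supremum over $u\in\mathcal T$ of the right-hand sides, as a function of $v\in\mathbb R^n$, is then the required extension.

Fix $u,v\in\mathcal T$ and put $w=v-u$, $z=Du$ and $z'=Dv$. Below, a *linear term* is a linear function of $w$ whose coefficients do not depend on $v$.

*Step 1: reduction to the jumps of $u$.* At a pixel where $z\ne0$, obtain $\zeta$ from $z'$ by setting to zero each component in which $z$ vanishes. Monotonicity of $\phi$ and convexity of $\theta(|\cdot|)$ give

$$
\phi(|z'|)\ge\phi(|\zeta|)\ge\phi(|z|)+\phi'(|z|)\frac z{|z|}\cdot(z'-z)-\frac a2|\zeta-z|^2 .
$$

At the other pixels we use $\phi\ge0$. Write $z_e=z_j(x)$ for $e=(x,j)$. Summing over the pixels gives

$$
\Phi(v)\ge\Phi(u)+\text{linear term}-\frac a2\sum_{e\text{ jump of }u}(z'_e-z_e)^2.\tag{A.3}
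$$

*Step 2: a local estimate.* Fix a jump $e=(x,j)$ of $u$, and give $W_x$ the uniform probability measure. By T1), on $W_x$ we have $u=u(x)+z_e\chi$, where $\chi$ is an indicator with $\operatorname{Var}\chi\ge\beta$. Let

$$
M(f)=\operatorname{Cov}(f,\chi)/\operatorname{Var}\chi .
$$

This is the mean of $f$ on $\{\chi=1\}$ minus its mean on $\{\chi=0\}$. Since $M(u)=z_e$, expanding the squares shows that

$$
(z'_e-z_e)^2=E_e-2z_e\big(D_jw(x)-M(w)\big),\qquad E_e:=M(w)^2+(z'_e)^2-M(v)^2.\tag{A.4}
$$

The last term of the first identity is a linear term. We claim that

$$
E_e\le\frac2\beta\operatorname{Var}w.\tag{A.5}
$$

On $W_x$, the functions $w-M(w)\chi$ and $v-M(v)\chi$ differ by a constant and are uncorrelated with $\chi$. Therefore

$$
\operatorname{Var}w=M(w)^2\operatorname{Var}\chi+R,\qquad R:=\operatorname{Var}v-M(v)^2\operatorname{Var}\chi\ge0.\tag{A.6}
$$

If $z'_e=0$, then $E_e\le M(w)^2$, and (A.5) follows.

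If $z'_e\ne0$, then T1) applies to $v$ on the same window. Thus $v=v(x)+z'_e\chi'$ on $W_x$, for an indicator $\chi'$ with $\operatorname{Var}\chi'\ge\beta$. Put $c=M(\chi')$ and $c'=\operatorname{Cov}(\chi,\chi')/\operatorname{Var}\chi'$. Each is a difference of two means of an indicator, so $|c|,|c'|\le1$. Since $M(v)=cz'_e$,

$$
R=(z'_e)^2(1-cc')\operatorname{Var}\chi'\ge\beta(z'_e)^2(1-|c|)\ge\frac\beta2\big((z'_e)^2-M(v)^2\big).
$$

Together with (A.6), this proves (A.5).

*Step 3: summation.* We have $\operatorname{Var}w\le\ell^{-2}\sum_{y\in W_x}w(y)^2$. Since $y\in W_x$ if and only if $x\in W_y$, condition T2) gives

$$
\sum_eE_e\le\frac{2\rho}{\beta\ell}\|w\|^2 .
$$

Insert this and (A.4) into (A.3), and add the exact quadratic expansion of the fidelity term. The result is (A.2).

(b) Let $w=\pm1/2$ on alternating axis-parallel stripes of width $\ell$. Every window contains exactly $\ell$ jumps. In a window centered at a jump, the two values occupy the fractions $(\ell\pm1)/(2\ell)\ge1/3$. Hence every multiple of $w$ lies in $\mathcal T$. For $s\ge0$, up to an affine function,

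$$
\mathcal J(sw)=\frac n\ell\Big(\phi(s)+\frac{\ell\mu}4\,\frac{s^2}2\Big).
$$

This is convex only if $a\le\ell\mu/4$. $\square$

### Proof of Theorem 4.2

Let $r=b-\hat u$. It is the orthogonal projection of $\eta$ onto the images with zero mean on each rectangle. In a given rectangle we use coordinates $(i,k)$ with $1\le i\le m_1+1$ and $1\le k\le m_2+1$, and we set

$$
d_1=\min(i,m_1+1-i),\qquad d_2=\min(k,m_2+1-k).
$$

Thus $d_j(x)\le L/2$ is the distance from $x$, along direction $j$, to the nearest jump of $\bar u$ in that direction.

(a) *Step 1: the residual as a divergence.* We construct a field $f$ with $D^Tf=r$ such that:

- **F1)** $f_j(x)=0$ if $d_j(x)=0$;
- **F2)** if $d_{3-j}(x)=0$, then $f_j(x)=0$ or $d_j(x)=1$;
- **F3)** $f_j(x)$ is centered Gaussian with variance at most $4\sigma^2d_j(x)$.

In each rectangle, first set

$$
f_2(i,m_2)=r(i,m_2+1)\quad(i\le m_1+1),\qquad f_1(m_1,k)=r(m_1+1,k)\quad(k<m_2),
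$$

$$
f_1(m_1,m_2)=r(m_1+1,m_2)+r(m_1+1,m_2+1).
$$

Let $r'$ be the push-forward of $r$ under the map $(i,k)\mapsto(\min(i,m_1),\min(k,m_2))$, extended by zero to the whole rectangle. Since $D^Tf(x)=\sum_j\big(f_j(x-e_j)-f_j(x)\big)$, the entries above contribute $r-r'$ to $D^Tf$.

Next put $\bar r(k)=m_1^{-1}\sum_{i\le m_1}r'(i,k)$ and set

$$
f_1(i,k)=-\sum_{i'\le i}\big(r'(i',k)-\bar r(k)\big)\quad(i<m_1,\ k\le m_2),
$$

$$
f_2(i,k)=-\sum_{k'\le k}\bar r(k')=\sum_{k<k'\le m_2}\bar r(k')\quad(i\le m_1,\ k<m_2).
$$

These entries contribute $r'$. All other entries are zero. Hence $D^Tf=r$, and F1) and F2) hold.

Each entry in the first group has $d_j=1$ and is a sum of at most two values of $r$. Each entry in the second group is a linear form in $r'$ whose coefficient vector has squared norm at most $d_j$. Each value of $r'$ collects at most four values of $r$, and these collections are disjoint. So in all cases $f_j(x)=\langle c,r\rangle$ with $\|c\|^2\le4d_j(x)$, which proves F3).

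*Step 2: the good event.* A centered Gaussian variable exceeds $2\sqrt{\log n}$ standard deviations in absolute value with probability at most $2/n^2$. Apply this to the $2n$ entries of $f$ and to the at most $n$ rectangle means of $\eta$. With probability at least $1-6/n$, for all $x$ and $j$,

$$
\mu|f_j(x)|\le\sqrt{d_j(x)/L},\qquad |\hat u(x)-\bar u(x)|\le2\sigma\sqrt{\log n}.\tag{A.7}
$$

We work on this event. Then $\hat u$ has the same jumps as $\bar u$, so $\hat u\in\mathcal S_K$, and their heights are at least $196\,\sigma\sqrt{(L/K)\log n}$. Put $z=D\hat u$ and $y=az$. Since $a=K/(64\sigma\sqrt{L\log n})$,

$$
|y_j(x)|\ge3\sqrt K\qquad\text{at every jump }(x,j).\tag{A.8}
$$

*Step 3: the certificate.* Let $\omega_j=z_j^2/|z|^2$ where $z\neq0$, and $\omega_j=0$ elsewhere. Define

$$
p=Qy+\mu f,\qquad \lambda_j=\frac{B_j(y_j^2-\omega_j)}{2aK}.
$$

By (A.8), $\lambda\ge0$. Since $D^Tf=b-\hat u$, we have $H\hat u=\mu b-D^Tp$. Proposition 3.1 and F1) give $\langle p,z\rangle=a\|z\|^2$. Hence, by (2.1), (A.8) and Proposition 3.2,

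$$
\langle p,z\rangle-\|\lambda\|_1=\frac a2\|z\|^2+\frac{\#\{x:z(x)\ne0\}}{2a}=\sum_x\theta(|z(x)|)=\Theta(z).
$$

By Propositions 4.1(a) and 3.4, it remains to show that $(p,\lambda)\in\mathcal C$.

*Step 4: feasibility.* Fix a pixel $x$ and let

$$
s_j=2a\Lambda_j(x)-p_j(x)^2=Q_j(y_j^2-\omega_j)(x)-p_j(x)^2 .
$$

By (4.2), we need each of $s_1$, $s_2$ and $s_1+s_2$ to be at least $-1$. Write $d=d_j(x)$ and $g=\mu f_j(x)$. By (A.7), $g^2\le\min\{1/2,\ d/(2K)\}$. All sides of the rectangles are at least $2K$, so at most one jump contributes to the sum (3.1) at $x$. There are three cases.

- If $d=0$, then $s_j=-\omega_j(x)$ by F1).
- If $d\ge K$, then $s_j=-g^2$.
- If $0<d<K$, let $Y$ and $\omega\le1$ be the values of $y_j$ and $\omega_j$ at the nearest jump. Put $F=1-d/K$ and $X=|Y|\sqrt{d/K}$, so that $X\ge3$ by (A.8). Then

$$
s_j=F\Big(\frac dKY^2-\omega-2Yg\Big)-g^2\ge F\big(X^2-1-\sqrt2X\big)-g^2\ge F-g^2 .
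$$

Consequently $s_j\ge-1/2$ whenever $d>0$. Moreover, $s_j\ge0$ if $d>0$ and $g=0$. It is also non-negative if $d=1$, because $F\ge1/2$ in that case.

If both $d_1$ and $d_2$ are positive, the three required inequalities follow. If both vanish, then $s_j=-\omega_j\ge-1$ and $s_1+s_2=-1$. If exactly one vanishes, the corresponding $s_j$ equals $-1$, and the other is non-negative by F2). This proves (a).

(b) Let $x$ be the pixel $(m_1+1,m_2+1)$ of some rectangle. The variable $u(x)$ enters $\Phi$ only through the gradients at $x$, $x-e_1$ and $x-e_2$. Almost surely the rectangle means of $b$ are distinct, and then $D\hat u$ is non-zero at all three pixels. Thus $\mathcal J$ is differentiable in $u(x)$ at $\hat u$, and local minimality requires

$$
\mu\,r(x)=\frac{\partial\Phi}{\partial u(x)}(\hat u).
$$

The right-hand side depends only on $\hat u$, whereas $r(x)$ is a non-degenerate Gaussian variable independent of $\hat u$. The equality therefore has probability zero. $\square$
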